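# DECISION FUNCTIONS WHICH MINIMIZE THE MAXIMUM RISK ARE EXP-COMPLETE TO CALCULATE FOR A NORMAL MEAN IN A POLYTOPE

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Wald [1] proved, under four assumptions, that there is a decision function which minimizes the maximum risk, that its risk function is unique, and that it is the Bayes solution relative to a least favorable distribution. He left open the problem of finding a general method for calculating it. He also suggested that the least favorable distribution should be much easier to find. This paper determines how difficult these calculations are in the most familiar model which satisfies his assumptions.

Let $X$ be normally distributed in $\mathbb R^k$ with unit covariance matrix and unknown mean $\theta$. Suppose that $\theta$ is known to lie in a bounded convex polytope $\Omega$, given by linear inequalities with rational coefficients written in binary. An estimate $\delta(X)$ has the risk function
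$$r(\theta,\delta)=E_\theta|\delta(X)-\theta|^2. \tag{1.1}$$
The smallest possible maximum of (1.1) over $\Omega$ is the minimax risk $R(\Omega)$. Exactly one continuous estimate $\delta^*$ attains it. We call $\delta^*$ the *optimum estimate* and write $r^*(\theta)$ for its risk. The least favorable distribution is also unique, and we denote it by $\pi^*$.

Recall that EXP is the class of decision problems which can be solved in $2^{N^{O(1)}}$ steps on inputs of length $N$. We call a calculation *EXP-complete* if it can be carried out in this many steps and every problem of EXP reduces to it in polynomial time. By the time hierarchy theorem [2], no such calculation can be done in deterministic polynomial time. Unlike NP-hardness, this conclusion needs no unproved hypothesis.

Our results are the following. Here $c>0$ is an absolute constant, and in (1)–(3) the dimension $k$ is part of the input and $\Omega\subset[-1,1]^k$.

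1. It is EXP-complete to calculate $\delta^*$ at the sample point $(1,\dots,1)$ with error at most $c\sqrt k$. It is also EXP-complete to calculate $r^*$ at a given parameter point with error at most $ck$. The answer $0$ has errors at most $\sqrt k$ and $k$, so these tolerances are within a constant factor of the trivial ones.
2. It is EXP-complete to calculate the mean of one coordinate under $\pi^*$ with error at most $1/3$, or to calculate $R(\Omega)$ with error at most $2^{-k}$. Thus the least favorable distribution is as hard to find as the optimum estimate.
3. Every deterministic method for any of these four tasks takes more than $2^{k^c}$ steps on infinitely many polytopes whose descriptions have length polynomial in $k$.
4. If $\Omega$ and the sample point lie in the ball of radius $\rho\ge1$ about the origin, all four quantities can be calculated to $n$ binary places in $(Nn\rho)^{O(k)}$ steps, where $N$ is the length of the input. For fixed $k$ the cost is therefore polynomial in the number of places.

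The lower bound is proved in three stages. Section 2 turns an exponentially long computation into a question about distributions with uniform marginals. Section 4 turns that question into the comparison of two minimax risks which differ by an exponentially small amount. Section 5 joins the two parameter spaces into one polytope, on which this small difference governs the optimum estimate on a large scale. The method in (4) is given in Section 6, and earlier work is discussed in Section 7.

These results concern the exact optimum, which is the object of Wald's problem. They do not exclude fast estimates whose maximum risk is only moderately close to $R(\Omega)$. The polytopes we construct are exponentially thin in some directions, and we do not know whether this can be avoided. We also leave open the gap between $2^{k^c}$ and the bound $2^{O(k\log k)}$ which (4) gives for these polytopes.

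## 2. Reduction of an exponential computation to a problem of uniform marginals

Fix a problem in EXP and an input of length $N$, and let $b^*\in\{0,1\}$ be the correct answer.

LEMMA 2.1. *In time polynomial in $N$ one can construct an integer $\ell$, a rational $\gamma\in(0,1)$, and circuits recognizing two nonempty sets $S_0,S_1$ of triples $(v,v',v'')$ of elements of $\{-1,1\}^\ell$, with the following properties.*

*(i) If $b=b^*$, there is a distribution on $S_b$ under which each of $v,v',v''$ is uniform.*

*(ii) If $b\ne b^*$, there is a function $\Phi=\phi_1(v)+\phi_2(v')+\phi_3(v'')$, with $|\Phi|\le4$ and with mean zero over all triples, such that $\Phi\ge\gamma$ on $S_b$.*

The proof uses the algebraic method of Lund, Fortnow, Karloff and Nisan [3] and Shamir [4], in Shen's form [5]. Feige and Kilian [6] and Goldwasser, Kalai and Rothblum [7] have applied that method to very long computations.

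PROOF: Alternating polynomial space equals EXP [8]. We may therefore suppose that $b^*$ tells whether the first player can force a win from a given position in a game of the following kind. The positions are strings of $m_0=N^{O(1)}$ bits. A move from $x$ to $y$ is allowed when $\exists u\,M(x,y,u)$, where $M$ is a conjunction of polynomially many clauses. A player who cannot move loses.

The indicator of the winning positions is obtained from the function $0$ by $2^{m_0}$ applications of
$$f(x)\ \longmapsto\ \exists y\,\exists u\,\big[M(x,y,u)\wedge\forall x\,\forall u\,\big(M(y,x,u)\to f(x)\big)\big].$$
Write $\xi=(\xi_1,\dots,\xi_m)$ for all the variables. This map is a composition of polynomially many negations, conjunctions with a clause, and universal quantifications of one variable. We represent these by the operations on polynomials
$$f\mapsto1-f,\qquad f\mapsto Cf,\qquad f\mapsto f|_{\xi_j=0}\cdot f|_{\xi_j=1},$$
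where $C$ is the multilinear polynomial of the clause. After each of them we apply, for every $j$, the operation $f\mapsto(1-\xi_j)f|_{\xi_j=0}+\xi_jf|_{\xi_j=1}$.

This gives polynomials $f_0=0,f_1,\dots,f_T$, with $T\le2^{N^{O(1)}}$, of degree at most two in each variable. At a known point $\xi^\circ$ we have $f_T(\xi^\circ)=b^*$. We regard the polynomials over a field $\mathbb F$ of $2^e$ elements, where $e=N^{O(1)}$ is chosen so that
$$2^e\ge8\tau,\qquad \tau=T(e+1).$$
One may take $e=2\cdot3^t$, for which $z^e+z^{e/2}+1$ is irreducible modulo 2.

Let $j(i)$ be the variable on which the $i$th operation acts, with $j(i)=1$ for negations and clauses. Let $g_{i,\xi}$ be $f_{i-1}$ as a polynomial in this variable, the other variables being fixed at their values in $\xi$. Then
$$f_i(\xi)=G_i(\xi,g_{i,\xi}),$$
where $G_i(\xi,g)$ can be calculated in polynomial time from $i,\xi,g$.

A *state* is either a symbol $*$ or a quadruple $(i,h,\xi,g)$, where $1\le i\le T$, $0\le h\le e$, $\xi\in\mathbb F^m$, and $g$ is a polynomial of degree at most two. We encode states as strings of $\ell=N^{O(1)}$ signs. There are four kinds of *steps*.

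* (a) From $*$ go to any $(T,0,\xi^\circ,g)$ with $G_T(\xi^\circ,g)=b$.
* (b) From $(i,h,\xi,g)$ with $h<e$ go to the two states $(i,h+1,\xi',g)$ obtained by setting bit $h+1$ of $\xi_{j(i)}$ to $0$ and to $1$.
* (c) From $(i,e,\xi,g)$ with $i>1$ go to any $(i-1,0,\xi,g')$ with $G_{i-1}(\xi,g')=g(\xi_{j(i)})$.
* (d) From $(1,e,\xi,g)$ with $g(\xi_{j(1)})=0$ go to $*$.

A step from $v$ is recorded as a triple $(v,v',v'')$. In case (b), $v'$ and $v''$ are the two successors in either order. In the other cases both equal the single successor. Let $S_b$ consist of these triples and of all triples $(v,v,v)$ with $v\in\{-1,1\}^\ell$, $v\ne*$.

Suppose $b=b^*$. Start from $*$ and always choose the true polynomial $g_{i,\xi}$. In case (b), order the successors at random and follow the first. This walk returns to $*$ without visiting any other state twice. Give each step the weight equal to the probability that the walk uses it. All three marginals of these weights equal $\mu$, where $\mu(v)\le1$ is the probability of visiting $v$, and $\mu(*)=1$. Add the weight $1-\mu(v)$ at $(v,v,v)$ and divide by $2^\ell$. This proves (i).

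Suppose $b\ne b^*$. Put $\psi(*)=0$. For $v=(i,h,\xi,g)$ let $\psi(v)$ be the probability that $g(z)=g_{i,\xi}(z)$, where $z$ is uniform among the field elements which agree with $\xi_{j(i)}$ in the first $h$ bits.

In case (b), $\psi(v)$ is the average of $\psi(v')$ and $\psi(v'')$. In cases (a) and (c), $\psi(v)$ is $0$ or $1$. If it is $0$, the new polynomial differs from the true one and agrees with it at no more than two points. Hence $\psi(v')\le\psi(v)+1/(4\tau)$ in these cases. In case (d), $\psi(v)=1$ and $\psi(v')=0$.

Put $\kappa(*)=\tau$ and $\kappa(i,h,\xi,g)=(i-1)(e+1)+e-h$. Steps (a), (b) and (c) lower $\kappa$ by one. Let $\phi=\psi+\kappa/(2\tau)$ on states, and let $\phi=0$ on other strings. Every step then satisfies
$$\phi(v)-\tfrac12\phi(v')-\tfrac12\phi(v'')\ge\frac1{4\tau}.$$
Consequently (ii) holds with $\gamma=2^{-\ell}/(4\tau)$ and
$$\Phi=\phi(v)-\tfrac12\phi(v')-\tfrac12\phi(v'')+\frac{2^{-\ell}-1_{\{v=*\}}}{4\tau}.$$
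This proves Lemma 2.1.

## 3. Facts concerning the normal distribution and the average risk

Let $\varphi$ be the standard normal density, and let $Z$ denote a standard normal variable. For a distribution $\pi$ of $\theta$ with compact support, let $m_\pi$ be the marginal density of $X$, let $E_\pi$ denote expectation under $m_\pi$, and let $\delta_\pi$ be the posterior mean. Write $B(\pi)$ for the average risk of $\delta_\pi$. We shall use the standard identities
$$\int r(\theta,\delta)\,d\pi=B(\pi)+E_\pi|\delta-\delta_\pi|^2, \tag{3.1}$$
$$\delta_\pi(x)=x+\nabla\log m_\pi(x), \tag{3.2}$$
and the inequalities
$$|\nabla_\theta E_\theta g|\le(E_\theta g^2)^{1/2},\qquad \int\frac{\varphi(x-\theta)^2}{m_\pi(x)}\,dx\le\int e^{|\theta-\theta'|^2}d\pi(\theta'). \tag{3.3}$$
The first inequality follows from Schwarz's inequality and the second from Jensen's.

Every compact parameter space carries a least favorable distribution, that is, a distribution $\pi$ which maximizes $B$. The risk of $\delta_\pi$ is at most $B(\pi)$ on the whole parameter space, with equality $\pi$-almost everywhere. For convex spaces these statements are Theorems 4.4–4.6 of [1]. The same proofs apply to any compact space when estimates may take values in its convex hull. By (3.1), every estimate which minimizes the maximum risk equals $\delta_\pi$ almost everywhere. By (3.2), this estimate determines $m_\pi$, and hence $\pi$.

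For $0<a\le1/4$ and $|s|\le a$ put
$$\varrho_a(s)=E\big[s-a\tanh(a(s+Z))\big]^2.$$
Thus $\varrho_a(a)=\varrho_a(-a)$ is the value of $B$ for the symmetric distribution on $\{-a,a\}$. Casella and Strawderman [9] showed that this distribution is least favorable on a short interval. We need a simple quantitative form of that fact.

LEMMA 3.1. *We have $\varrho_a(a)\ge a^2-2a^4$ and $\varrho_a(a)-\varrho_a(s)\ge\frac58a(a-|s|)$. Moreover, as $a\to0$,*
$$\varrho_a(a/4)-(a/4)^2-\varrho_a(0)=-a^4/8+O(a^6). \tag{3.4}$$

PROOF: Write $\varrho_a(s)=s^2-2s\mu_1(s)+\mu_2(s)$, where $\mu_j(s)=a^jE\tanh^j(a(s+Z))$. Then $|\mu_1'|\le a^2$, $|\mu_1(s)|\le a^2|s|$ and $|\mu_2'|\le2a^3$. The first assertion follows.

The derivative of $\varrho_a(s)-s^2$ is at most $6a^3\le3a/8$ in absolute value, while $a^2-s^2\ge a(a-|s|)$. This gives the second assertion. Finally, $\mu_1(s)=a^2s(1+O(a^2))$ and $\mu_2(s)-\mu_2(0)=O(a^4s^2)$, which gives (3.4).

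## 4. Two small parameter spaces whose minimax risks contain the answer

We shall place the sets $S_b$ among the vertices of a very small cube. The minimax risk is then bounded below by matching moments and above by estimating a polynomial without bias. This pair of devices is familiar from the estimation of nonsmooth functionals [10, 11]. The encoding by cosets is that of Ozarow and Wyner [12].

By Naor and Naor [13], one can list in polynomial time $L=\ell^{O(1)}$ vectors of $\mathbb F_2^\ell$ such that every nonzero linear form equals $1$ on between $0.4L$ and $0.6L$ of them. By repeating the list we make $L$ a multiple of $100$.

For $w\in\{-1,1\}^L$ let $s_i(w)$ be the product of those $w_l$ for which the $l$th vector has $i$th coordinate $1$. Every nonempty product of $s_1,\dots,s_\ell$ is then a monomial of degree between $0.4L$ and $0.6L$. In particular, $s=(s_1,\dots,s_\ell)$ is a homomorphism onto $\{-1,1\}^\ell$. Put
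$$W_b=\{(w^1,w^2,w^3)\in\{-1,1\}^{3L}:\ (s(w^1),s(w^2),s(w^3))\in S_b\}.$$

Take a circuit of $G=N^{O(1)}$ AND and NOT gates, with inputs $(1+w_i)/2$, which recognizes $W_b$. We use the same $G$ for both values of $b$. Now let $w$ range over $[-1,1]^{3L}$, and give each gate a variable in $[0,1]$. Impose $z=1-z'$ at a NOT gate and
$$z'+z''-1\le z\le\min(z',z'')$$
at an AND gate, and require the output to be $1$. These conditions define a polytope of pairs $(w,z)$ which contains a point above each element of $W_b$. Each gate at most doubles the largest deviation from the Boolean values. Hence on this polytope
$$\max_i(1-|w_i|)<2^{-G}\quad\text{implies}\quad\operatorname{sign}w\in W_b. \tag{4.1}$$

Let $A_b$ be the image of this polytope under $(w,z)\mapsto(\epsilon w,\epsilon^{2L}z)$, where
$$\epsilon=2^{-h},\qquad h=C_0\big(N+L+G+\lceil\log_2(1/\gamma)\rceil\big).$$
In this section $K$ denotes factors of size $2^{O(L+G)}$ which do not depend on $\epsilon$. We take the absolute integer $C_0$ so large that these factors and $1/\gamma$ are at most $\epsilon^{-1/3}$. In particular $A_b$ has diameter less than $1$. Put $R_1=3L\varrho_\epsilon(\epsilon)$.

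LEMMA 4.1. *Suppose that $W_b$ carries a distribution under which all multilinear monomials of degrees $1,\dots,D-1$ have mean zero, where $D\le0.8L$. Then $R(A_b)\ge R_1-\epsilon^{2D-1}$.*

PROOF: First disregard the gate coordinates. Let $\pi$ be the distribution of $\epsilon w$, and let $\pi_0$ be uniform on $\{-\epsilon,\epsilon\}^{3L}$. Then
$$F(x)=\frac{m_\pi(x)}{m_{\pi_0}(x)}=1+\sum_{|I|\ge D}E\Big(\prod_{i\in I}w_i\Big)\prod_{i\in I}\tanh(\epsilon x_i).$$
Under $m_{\pi_0}$ the factors $\tanh(\epsilon X_i)$ are independent, have mean square at most $2\epsilon^2$, and have derivatives bounded by $\epsilon$. Therefore $E_{\pi_0}(F-1)^2$ and $E_{\pi_0}|\nabla F|^2$ are at most $K\epsilon^{2D}$.

The estimate $\delta_{\pi_0}$ has risk $R_1$ at every vertex of the cube. Also $|\nabla\log F|=|\delta_\pi-\delta_{\pi_0}|\le1$. We use (3.1) and (3.2), and separate the cases $F\ge1/2$ and $F<1/2$. This gives
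$$R_1-B(\pi)=E_{\pi_0}\big(F|\nabla\log F|^2\big)\le2E_{\pi_0}|\nabla F|^2+4E_{\pi_0}(F-1)^2\le K\epsilon^{2D}.$$
The observations of the gate coordinates differ from pure noise by at most $\epsilon^{2L}\sqrt G$ in total variation. The loss of a posterior mean is at most $1$, so these observations lower the average risk by no more than that amount. Lemma 4.1 follows.

LEMMA 4.2. *For both values of $b$ we have $R(A_b)\le R_1+\epsilon^{3L}$. If $b\ne b^*$, then $R(A_b)\le R_1-\epsilon^{1.2L+3}$.*

PROOF: We estimate the gate coordinates by zero, at a cost of at most $G\epsilon^{4L}$. Estimating $\epsilon w_i$ by $\epsilon\tanh(\epsilon X_i)$ and using Lemma 3.1 gives the first assertion.

Let $b\ne b^*$ and $d=0.6L$. Composed with $s$, the function $\Phi$ of Lemma 2.1 becomes a multilinear polynomial $\Phi(w)$. It has degree at most $d$, coefficients bounded by $4$, and no constant term. Assigning each monomial to one of its variables, write
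$$\Phi(w)=\sum_iw_i\Psi_i(w),$$
where $\Psi_i$ has degree at most $d-1$ and does not involve $w_i$. Estimate $\epsilon w_i$ by
$$\epsilon\tanh(\epsilon X_i)+\epsilon^{2d+1}\Psi_i(X/\epsilon).$$

The variable $\Psi_i(X/\epsilon)$ is independent of $X_i$. Its mean is $\Psi_i(w)$ and its mean square is at most $K\epsilon^{-2(d-1)}$. Since $|E\tanh(\epsilon X_i)|\le\epsilon^2$, the total risk is at most
$$\sum_i\varrho_\epsilon(\epsilon w_i)-2\epsilon^{2d+2}\Phi(w)+K\epsilon^{2d+4}. \tag{4.2}$$

If some $|w_i|\le1-\epsilon$, the first term is at most $R_1-\epsilon^3/2$ by Lemma 3.1, and the other terms are at most $K\epsilon^{2d+2}$. Otherwise (4.1) applies, so that $\Phi(w)\ge\gamma-K\epsilon\ge\gamma/2$, while the first term is at most $R_1$. In either case (4.2) is at most $R_1-\epsilon^{2d+3}$. This proves Lemma 4.2.

THEOREM 4.1. *In time polynomial in $N$ one can construct polytopes $A_0,A_1$ and an integer $H$ with $N\le H\le N^{O(1)}$, such that*
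$$e^{-2H}\le R(A_{b^*})-R(A_{1-b^*})\le e^{-H}. \tag{4.3}$$
*Each polytope contains the origin and lies in the unit ball of a space of dimension less than $H/2$.*

PROOF: Given a distribution on $S_b$, draw a triple from it, and then draw $w^1,w^2,w^3$ independently and uniformly from the corresponding fibers of $s$. A monomial in $w$ has mean zero unless its factor in each block $w^j$ is a product of coordinates of $s(w^j)$. Hence Lemma 4.1 always applies with $D=0.4L$.

If $b=b^*$, use the distribution of Lemma 2.1(i). A nonconstant monomial involving only one block then has mean zero, so we may take $D=0.8L$. Together with Lemma 4.2 this yields
$$\epsilon^{1.2L+4}\le R(A_{b^*})-R(A_{1-b^*})\le\epsilon^{0.8L-2}.$$
Put $H=Lh/2$. Then $e^{-H}=\epsilon^{L/(2\log2)}$, and $0.72<1/(2\log2)<0.73$. Since $L\ge100$, we obtain (4.3) and $3L+G<H/2$. Finally, find a point of each polytope by linear programming and translate it to the origin. This does not change the minimax risks, and Theorem 4.1 is proved.

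## 5. Estimates which minimize the maximum risk on the join of two parameter spaces

Write $A_+=A_1$ and $A_-=A_0$. We fix a small rational absolute constant $a$, and then suppose that $H$ is large. Constants in estimates as $H\to\infty$ may depend on $a$. Put $J=\lceil40H/a^4\rceil$. Let $\Omega$ consist of all $\theta=(\lambda,y,y',p,q)$, with $p,q\in\mathbb R^J$, such that
$$0\le\lambda\le1,\quad y\in\lambda A_+,\quad y'\in(1-\lambda)A_-,\quad|p_i|\le a\lambda,\quad|q_i|\le a(1-\lambda). \tag{5.1}$$
These conditions are linear inequalities. They define a polytope in $[-1,1]^k$, with $2J\le k\le3J$, which contains the origin.

Write $u=(\lambda,y,y')$, and write $X=(U,P,Q)$ for the observation. The vector $u$ has at most $H$ coordinates and length at most $\sqrt2$.

We first study the compact subset $\Omega_+\cup\Omega_-$, where
$$\Omega_+=\{\theta\in\Omega:\lambda=1,\ \text{all }|p_i|=a\},\qquad \Omega_-=\{\theta\in\Omega:\lambda=0,\ \text{all }|q_i|=a\}.$$
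The minimax risk of $\Omega_\pm$ is $R_\pm=R(A_\pm)+J\varrho_a(a)$. Its least favorable distribution $\sigma_\pm$ is that of $A_\pm$, combined with independent random signs.

Let $R^\circ$ be the minimax risk of the union, let $\pi$ be its least favorable distribution, and put $\delta=\delta_\pi$. Write $\pi=\alpha\pi_++\beta\pi_-$, where $\pi_\pm$ is a distribution on $\Omega_\pm$. Since $\pi$ is unique, it is invariant under changes of sign of the $p_i$ and $q_i$. We may therefore take $\pi_\pm$ to be invariant as well.

Put $\delta^\pm=\delta_{\pi_\pm}$, and let $\omega$ be the posterior probability of $\Omega_+$. With $\tanh$ applied to each coordinate, we have
$$\delta=\omega\delta^++(1-\omega)\delta^-,\qquad \delta^+=\big(\delta^+_u(U),\,a\tanh(aP),\,0\big),\qquad \delta^-=\big(\delta^-_u(U),\,0,\,a\tanh(aQ)\big). \tag{5.2}$$
If $\alpha\beta>0$, then
$$\log\frac\omega{1-\omega}=\log\frac\alpha\beta+V(U)+\Lambda,\qquad \Lambda=\sum_i\log\frac{\cosh(aP_i)}{\cosh(aQ_i)}, \tag{5.3}$$
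where $V$ is the logarithm of the likelihood ratio of $U$ and satisfies $|V(U)|\le3|U|+1$.

The construction is symmetric in the two signs. In the next two lemmas we suppose that $R_+>R_-$.

LEMMA 5.1. *We have $\alpha\beta>0$, $\ \alpha/\beta\ge e^{3H}$, and*
$$E_{\sigma_+}(1-\omega)^2\le3e^{-H},\qquad E_{\sigma_-}\omega^2\le3e^{-H}. \tag{5.4}$$

PROOF: The two densities of $(P,Q)$ under $\pi_+$ and $\pi_-$ have ratio $e^\Lambda$. For small $a$, the integral of the square root of their product is
$$\Big(e^{-a^2/4}E\sqrt{\cosh(aZ)}\Big)^{2J}=\exp\big\{-J\big(a^4/8+O(a^6)\big)\big\}\le e^{-4H}. \tag{5.5}$$
Since $\Lambda$ is even in each coordinate, its sign identifies the correct set $\Omega_\pm$ with error probability at most $e^{-4H}$ at every point of the union. Use the optimum estimate of the set so identified. All losses are $O(J)$, and therefore
$$R^\circ\le R_++O(J)e^{-4H}\le R_++e^{-H}\le R_-+2e^{-H}. \tag{5.6}$$

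Under $\sigma_-$ we have $p=0$. The remaining coordinates contribute at least $R_-$ to the average risk of any estimate. Hence (5.2) and (5.6) give
$$E_{\sigma_-}\big(\omega^2|a\tanh(aP)|^2\big)\le2e^{-H}.$$
When $p=0$, at least $J/4$ of the $|P_i|$ exceed $1/2$, except with probability $e^{-J/8}\le e^{-H}$. On that event
$$|a\tanh(aP)|^2\ge Ja^4/20\ge1. \tag{5.7}$$
This proves the second inequality in (5.4), and the first is proved in the same way. It follows that neither $\alpha$ nor $\beta$ is zero.

The risk of $\delta$ therefore equals $R^\circ$ almost everywhere under $\pi_-$. By (3.1) and (4.3),
$$E_{\pi_-}|\delta-\delta^-|^2=R^\circ-B(\pi_-)\ge R_+-R_-\ge e^{-2H}.$$
On the other hand, $|\delta-\delta^-|^2\le O(J)\omega^2$ and $\omega^2\le\{\omega/(1-\omega)\}^{1/2}$. By (5.5), the expectation is thus at most $O(J)(\alpha/\beta)^{1/2}e^{-4H}$. Since $J=O(H)$, we obtain $\alpha/\beta\ge e^{3H}$. This proves Lemma 5.1.

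LEMMA 5.2. *The distribution $\pi$ is least favorable, and $\delta$ is the optimum estimate, for the whole polytope $\Omega$.*

PROOF: It suffices to show that $r(\theta,\delta)\le R^\circ$ for all $\theta\in\Omega$. We treat the case $\lambda\ge1/2$. The other case is symmetric, since the argument uses only (5.4) from the preceding lemma. Put
$$D=\sum_i(a-|p_i|).$$
From (5.1),
$$D\ge Ja(1-\lambda),\qquad|p|^2\le Ja^2-aD,\qquad|q|^2\le aD(1-\lambda). \tag{5.8}$$

We first dispose of large $D$. We have $E_\theta|a\tanh(aP)|^2\le2Ja^4$. The scalar product of $p$ with $a\tanh(aP)$ has mean at most $Ja^4$ in absolute value and variance at most $Ja^6$. Its absolute value therefore has mean at most $2Ja^4$. Since $0\le\omega\le1$, the $p$ coordinates contribute at most $|p|^2+6Ja^4$ to the risk. The corresponding bound holds for $q$, and $u$ contributes at most $9$. Hence
$$r(\theta,\delta)\le Ja^2-\tfrac12aD+13Ja^4.$$
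By Lemma 3.1, $R^\circ\ge Ja^2-2Ja^4$. It remains to consider
$$D\le30Ja^3,\qquad\text{and hence}\qquad1-\lambda\le30a^2. \tag{5.9}$$

We next show that $\omega$ is close to $1$ at such parameter points. Let $m_s(x)=\varphi(x)e^{-s^2/2}\cosh(sx)$ be the density of $\pm s+Z$ with a random sign. For $0\le s\le a$, the inequality $m_a\ge e^{-a^2/2}\varphi$ and the expansion in Hermite polynomials give
$$\int\frac{m_s^2}{m_a}\le1+e^{a^2/2}\sum_{j\ge1}\frac{(a^{2j}-s^{2j})^2}{(2j)!}\le1+(a^2-s^2)^2\le e^{2a^3(a-s)}.$$
Also $\int m_s^2/\varphi=\cosh(s^2)\le e^{a^6}$ when $s\le30a^3$ and $a$ is small.

Let $\tilde m$ be the density of $X$ when the signs of the $p_i$ and $q_i$ in $\theta$ are randomized. We multiply these bounds over the coordinates and use (3.3) for $U$. For small $a$ we obtain
$$\int\frac{\tilde m^2}{m_{\sigma_+}}\le e^{9+61Ja^6}\le e^{9+H/2}.$$
Since $\omega$ is even in each $P_i$ and $Q_i$, its distribution is the same under $\theta$ and under $\tilde m$. Schwarz's inequality and (5.4) now yield $E_\theta(1-\omega)^2=O(e^{-H/4})$.

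The difference of the losses of $\delta$ and $\delta^+$ is
$$(1-\omega)\,\langle\delta^--\delta^+,\ \delta+\delta^+-2\theta\rangle.$$
By (3.3), it follows that throughout the region (5.9)
$$\big|\nabla_\theta\{r(\theta,\delta)-r(\theta,\delta^+)\}\big|=O(Je^{-H/8})\le a/8. \tag{5.10}$$

Let $\bar\theta=(1,y/\lambda,0,a\operatorname{sign}p,0)$, where $\operatorname{sign}0=1$. This is a point of $\Omega_+$. The segment from $\theta$ to $\bar\theta$ stays in the region (5.9), and by (5.8) its length is at most
$$D+(a\sqrt J+3)(1-\lambda)\le2D.$$
The contribution of $u$ to the risk of $\delta^+$ depends only on $u$ and has bounded gradient, by (3.3). Hence Lemma 3.1, (5.8) and (5.9) give
$$r(\bar\theta,\delta^+)-r(\theta,\delta^+)\ge\tfrac58aD-|q|^2-O(1-\lambda)\ge\tfrac12aD.$$
Combining this with (5.10), we find $r(\theta,\delta)\le r(\bar\theta,\delta)-aD/4\le R^\circ$. This proves Lemma 5.2.

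THEOREM 5.1. *Let $\Omega$ be defined by (5.1), and let $t$ be the sign for which $R(A_t)>R(A_{-t})$. The following statements hold as $H\to\infty$.*

*(i) $\pi^*(\Omega_t)\ge1-e^{-3H}$.*

*(ii) $|\delta^*(x)-\delta^t(x)|\to0$ at $x=(1,\dots,1)$.*

*(iii) If $\theta\in\Omega$ and all $|p_i|,|q_i|\le a/4$, then $|\delta^*(X)-\delta^t(X)|\to0$ in probability, and $r^*(\theta)=r(\theta,\delta^t)+o(J)$.*

PROOF: We may take $t=+$. Statement (i) follows from Lemmas 5.1 and 5.2. At $(1,\dots,1)$ we have $\Lambda=0$ and $V=O(\sqrt H)$. The expression (5.3) therefore exceeds $H$, and (5.2) gives (ii).

The function $s\mapsto E\log\cosh(a(s+Z))$ is even, and its second derivative lies between $0$ and $a^2$. Under the hypothesis of (iii), it follows that $|E_\theta\Lambda|\le Ja^4/32\le1.3H$. The variance of $\Lambda$ is $O(H)$, and $E_\theta|V|=O(\sqrt H)$. Thus (5.3) exceeds $H$ with probability tending to one. Since all losses are $O(J)$, both assertions of (iii) follow. This proves Theorem 5.1.

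THEOREM 5.2. *There is an absolute constant $c>0$ such that each of the following calculations is EXP-complete, the input being a rational polytope $\Omega\subset[-1,1]^k$ of arbitrary dimension:*

*(a) $\delta^*(1,\dots,1)$, with Euclidean error at most $c\sqrt k$;*

*(b) $r^*(\theta)$ at a given rational point of $\Omega$, with error at most $ck$;*

*(c) $\int\theta_1\,d\pi^*$, with error at most $1/3$;*

*(d) $R(\Omega)$, with error at most $2^{-k}$.*

*Every deterministic algorithm for any one of them takes more than $2^{k^c}$ steps on infinitely many inputs of length $k^{O(1)}$.*

PROOF: Theorem 6.1 below shows that the calculations can be made in exponential time. We show that each of them determines $b^*$, or equivalently $t$. For (a), (b) and (c) we use the polytope (5.1).

For (a), the $(p,q)$ parts of $\delta^+(1,\dots,1)$ and $\delta^-(1,\dots,1)$ are known vectors. Their distance is $\sqrt{2J}\,a\tanh a$. Since $k\le3J$, Theorem 5.1(ii) determines $t$ if $c$ is small.

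For (b), take $\lambda=1$, all $p_i=a/4$, and all other coordinates zero. By Theorem 5.1(iii), $r^*(\theta)/J$ tends to $\varrho_a(a/4)$ if $t=+$ and to $(a/4)^2+\varrho_a(0)$ if $t=-$. By (3.4) these are distinct absolute constants.

For (c), Theorem 5.1(i) shows that the mean of $\lambda$ is within $e^{-3H}$ of $b^*$.

For (d), append zero coordinates to $A_0$ and $A_1$ until the dimension is $4H$, and compare the two minimax risks by (4.3).

In every case the construction takes time polynomial in $N$, and $N\le k\le N^{O(1)}$. By [2], there is a problem in EXP which cannot be solved in $O(2^N)$ steps. Apply the construction to that problem. For small $c$, an algorithm taking at most $2^{k^c}$ steps on all but finitely many of the resulting inputs would solve it in $O(2^N)$ steps. This contradiction proves Theorem 5.2.

The difficulty is not confined to a specially chosen sample point. In the following corollary an algorithm receives $\Omega$ and may read polynomially many digits of $X$. As usual, BPP denotes the class of problems solvable in randomized polynomial time.

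COROLLARY 5.1. *Unless $\mathrm{BPP}=\mathrm{EXP}$, no randomized polynomial-time algorithm does either of the following for all rational polytopes with $0\in\Omega\subset[-1,1]^k$:*

*(a) come within $c\sqrt k$ of $\delta^*(X)$ with probability at least $3/4$ when $\theta=0$;*

*(b) have maximum risk at most $R(\Omega)+e^{-k}$.*

PROOF: Use the polytope (5.1), and simulate $X$ with $\theta=0$. By Theorem 5.1(iii) and (5.7), with probability tending to one, one of the blocks $p,q$ of $\delta^*(X)$ has length at least $a^2\sqrt{J/20}-o(1)$, and the other has length $o(1)$. The longer block identifies $t$. For small $c$ this proves (a).

An estimate $\hat\delta$ as in (b) satisfies $E_{\pi^*}|\hat\delta-\delta^*|^2\le e^{-k}$, by (3.1). By (3.3) and Schwarz's inequality, $E_0|\hat\delta-\delta^*|\le1$. For large $k$ it therefore has the property in (a), and the corollary is proved.

## 6. A method for the calculation of the optimum estimate

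THEOREM 6.1. *Let a rational polytope $\Omega$, a rational sample point $x$ and a rational $\theta\in\Omega$ be given, with total length $N$. Suppose that $\Omega$ and $x$ lie in the ball about the origin with integer radius $\rho\ge1$. Then $R(\Omega)$, $\delta^*(x)$, $r^*(\theta)$ and the moments of $\pi^*$ of order at most $n$ can be calculated with error at most $2^{-n}$ in $(Nn\rho)^{O(k)}$ steps.*

Since one may always take $\rho\le2^{N^{O(1)}}$, this bound is never more than exponential.

PROOF: We first show that the search may be restricted to polynomial estimates. Let $\nu$ be the distribution proportional to $e^{-|\theta|^2/2}d\pi^*$. Then
$$\delta^*(z)=\frac{\int\theta e^{\langle\theta,z\rangle}d\nu}{\int e^{\langle\theta,z\rangle}d\nu}. \tag{6.1}$$
Because $\cos1>1/2$, this function is analytic and bounded by $2\rho$ for $|\operatorname{Im}z|\le1/\rho$. By Cauchy's inequality, each partial derivative of order $j$ is bounded on $\mathbb R^k$ by
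$$2\rho\,j!\,(\rho\sqrt k)^j. \tag{6.2}$$

Let $\|\cdot\|$ be the $L^2$ norm for the normal distribution $\Gamma$ with mean zero and covariance $2I$. Let $\delta_i$ be the Hermite component of $\delta^*$ of degree $i$. Then
$$\sum_ii(i-1)\cdots(i-j+1)\|\delta_i\|^2=2^j\|\nabla^j\delta^*\|^2\le4\rho^2(2k^2\rho^2j^2)^j.$$
Truncation at degree $D=j+8k^2\rho^2j^2$ therefore gives a polynomial of norm at most $\rho$, at distance at most $2\rho\,2^{-j}$ from $\delta^*$.

For $|\theta|\le\rho$, the density of $X$ relative to $\Gamma$ is at most $2^{k/2}e^{\rho^2/2}$. Given $\eta\in(0,1)$, we may thus choose $j=O(k+\rho^2+\log(1/\eta))$ so that this polynomial has maximum risk at most $R(\Omega)+\eta$.

Now consider the ellipsoid of polynomial estimates of degree at most $D$ and norm at most $2\rho$. Its dimension is at most $k(D+1)^k$. In the basis of monic Hermite polynomials for $\Gamma$ it is given by a diagonal quadratic form with integer coefficients. The maximum risk is a convex function of the coefficients of the estimate. For rational coefficients, the risk is a rational polynomial in $\theta$ of degree at most $2D$.

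We use two known algorithms.

* The solvability of $m$ polynomial inequalities of degree at most $2D$ in $k$ real variables can be decided in $(mD)^{O(k)}$ steps, times a polynomial in the length of the coefficients (Renegar [14]). By bisection, this evaluates the maximum risk.
* A convex function which can be evaluated can be approximately minimized over an explicitly given ellipsoid. The number of steps and evaluations is polynomial in the size of the data and in $\log(1/\eta)$ (Grötschel, Lovász and Schrijver [15, Theorem 4.3.13]).

In $(ND)^{O(k)}$ steps we thus obtain a polynomial $\hat\delta$ with $\|\hat\delta\|\le3\rho$ and maximum risk at most $R(\Omega)+2\eta$. This gives $R(\Omega)$.

By (3.1), $E_{\pi^*}|\hat\delta-\delta^*|^2\le2\eta$. Comparing densities, we obtain for $M\ge8\rho$
$$\int_{|z|\le M}|\hat\delta-\delta^*|^2dz\le2\eta(2\pi)^{k/2}e^{M^2},\qquad E_\theta\big(|\hat\delta-\delta^*|^2;\,|X|>M\big)\le16\rho^22^{k/2}e^{-M^2/8}. \tag{6.3}$$
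Choose first $M$ and then $\log(1/\eta)$ as sufficiently large polynomials in $k,n,\rho$. By (6.3), the rational number $r(\theta,\hat\delta)$ is within $2^{-n}$ of $r^*(\theta)$. By (6.2) and (6.3), the average of $\hat\delta$ over a cube about $x$ of side $2^{-n}/(4k^2\rho^2)$ is within $2^{-n}$ of $\delta^*(x)$.

Finally, (6.1) shows that the cumulants of $\nu$ are the derivatives of $\delta^*$ at zero. By (6.2), those of order polynomial in $k,n,\rho$ can be found by finite differences from values of $\delta^*$ known to polynomially many places. Exponentiating the truncated cumulant series gives the moments of $\nu$, with a loss of only polynomially many places. Since $d\pi^*$ is proportional to $e^{|\theta|^2/2}d\nu$, the required moments of $\pi^*$ are obtained on replacing this exponential by its Taylor polynomial of degree $O(\rho^2+n\log(2\rho))$. All these operations stay within the stated number of steps, and Theorem 6.1 is proved.

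## 7. Relationship to earlier methods of calculation and to the theory of games

Iterative methods for least favorable distributions go back to Nelson [16] and Kempthorne [17]. Gupta, Suggala, Prasad, Netrapalli and Ravikumar [18] obtained general guarantees from online learning, assuming subroutines for Bayes estimates and for maximum risks. Montiel Olea and Zubova [19] treat a bounded normal mean on an interval by stochastic mirror ascent. Guarantees of this type are polynomial in the reciprocal of the error. Theorem 6.1, which applies standard tools of convex and algebraic computation, is polynomial in its logarithm when the dimension is fixed. Theorem 5.2 shows that no general method can also be polynomial in the dimension. Estimates required only to come near the minimax rate, such as those of Neykov [20], are not affected.

A weaker lower bound can be read off from earlier work. As a polytope shrinks, its minimax risk becomes asymptotic to its squared circumradius, whose calculation is NP-hard (Gritzmann and Klee [21]). Liu [22] proves that Bayes decisions are hard, unless $\mathrm P=\mathrm{PP}$, when the experiment is described by a sampling circuit. Blanc, Koch, Strassle and Tan [23] derive tradeoffs between time and sample size from the hardness of NP. Each of these results yields a bound on running time only under an unproved hypothesis.

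The closest unconditional results belong to the theory of games. Feigenbaum, Koller and Shor [24] showed that finding the value of a zero sum game whose payoff matrix is described by a circuit is EXP-complete. Feige and Kilian [6] characterized EXP by games with a polynomial-time referee. Lemma 2.1 is a statement of the same family, as is the work of Kalai, Raz and Regev [25] on approximate linear programming. In those problems the rules of the game or the constraints of the program may be designed at will. In the game between Nature and the statistician considered here, the experiment and the loss are fixed, and only a convex set of parameter points can be chosen. Section 4 shows that this freedom suffices to make the last places of the value hard to calculate. Section 5 carries that difficulty into the leading terms of the unique optimum strategies of both players.
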